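# Optimal Noise Injection for Long-Horizon Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting noise into a supervisor's actions is a standard remedy for covariate shift. We determine which noise is best, and what it can achieve, when the supervisor recovers from perturbations in $\tau$ steps and the policy class is misspecified. With continuous actions, the minimax per-step squared loss from $n$ demonstrations of length $T=H\tau$ is asymptotic to

$$\frac{\tau\,\Gamma^2}{2\big(\sqrt{\log (nH)}-\sqrt{\log H}\big)^2},$$

where $\Gamma$ measures the set of errors of the best policy. The minimum is over all additive noise schemes, however adaptive, and all learners. It is attained by one batch of Gaussian noise, kept on at deployment, whose covariance is proportional to the *square root* of the least favorable error covariance. No differentiability is needed, and an iterative algorithm finds the noise shape when it is unknown. With discrete actions, we find the exact exponent of the number of demonstrations. It is attained by $\epsilon$-greedy noise with $\epsilon$ equal to the deployed agent's error rate, which is the heuristic rule of Dart.

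## 1. Introduction

An agent trained on demonstrations makes small errors, and these errors lead it to states that the demonstrations do not cover (Ross & Bagnell, 2010). On-policy methods such as DAgger correct this by letting the agent act during training (Ross et al., 2011). Laskey et al. (2017a) proposed an off-policy alternative, Dart, in which the supervisor keeps control and its actions are perturbed by noise.

Their aim was to design the distribution of this noise. They chose the $\epsilon$-greedy family and set $\epsilon$ to the agent's error rate, by optimizing an approximation to a total variation bound. That bound compares whole trajectories, so it is nearly trivial once the agent errs on a fixed fraction of a long episode. They left large and continuous action spaces open.

We solve this design problem for supervisors that recover from perturbations, in both continuous and discrete action spaces.

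- **The recovery time replaces the horizon.** With continuous actions, $O(\log|\Pi|)$ noisy demonstrations give per-step loss $O(\tau\Gamma^2\log 2H)$ (Theorem 4.3).
- **The optimal loss is known, with its constant.** The lower bound allows the noise to depend on observations and to be redesigned at every step (Theorem 5.1).
- **The optimal noise shape can be learned** by iteration (Theorem 5.2).
- **Dart's discrete rule is optimal** in the exponent, provided the deployed agent is also randomized (Theorem 5.4).

These results share one explanation. The agent's errors carry information about the state, and the environment can react to that information. Injected noise cannot reproduce this dependence, but noise at deployment can hide it. For moderate horizons, the logarithm of the number of demonstrations needed equals the information that still leaks during one recovery time.

## 2. Problem Statement

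**Modeling Choices and Assumptions:** Actions lie in $\mathbb R^m$, with loss $l(a,a')=|a-a'|^2$, or in $\mathbb Z_K$, with the 0–1 loss. Dynamics are Markovian, and $\omega$ denotes all of the environment's randomness in an episode. The supervisor $\pi^*$ is a deterministic function of the state $s_t$. The agent sees an observation $o_t=O(s_t)$. The learner has a finite class $\Pi$ of maps from observations to actions. All maps are measurable and all logarithms are natural.

**Errors and Recovery.** The *error* of a policy is $e_\pi(s)=\pi(O(s))-\pi^*(s)$. The *deviation* of the executed action is $\eta_t=a_t-\pi^*(s_t)$. The state is determined by $\omega$ and the earlier deviations, so we write $s_t(\omega,\eta)$.

The supervisor has *recovery time* $\tau\le T$, with residual $\kappa$, if

$$\big|e_\pi(s_t(\omega,\eta))-e_\pi(s_t(\omega,\eta'))\big|\le\kappa\max_{j<t}|\eta_j-\eta'_j| \tag{1}$$

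for all $\pi\in\Pi$, $t$ and $\omega$, whenever $\eta$ and $\eta'$ agree on steps $t-\tau,\dots,t-1$. For discrete actions we take $\kappa=0$. We set $H=T/\tau$.

If the state forgets a deviation after $\tau$ steps, then (1) holds with $\kappa=0$ for arbitrary policies. Condition (1) also follows from the usual incremental stability assumption,

$$|s_t(\omega,\eta)-s_t(\omega,\eta')|\le c_0\sum_{k\ge1}\lambda_0^{k-1}|\eta_{t-k}-\eta'_{t-k}|,\qquad \lambda_0<1.$$

If each $e_\pi$ is $L$-Lipschitz, this gives $\kappa=Lc_0\lambda_0^\tau/(1-\lambda_0)$. The Lipschitz constant therefore enters $\tau$ only through its logarithm.

**Misspecification.** For continuous actions, we assume that some $\bar\pi\in\Pi$ has $e_{\bar\pi}(s)\in\mathcal E$ at every state. Here $\mathcal E=-\mathcal E$ is a compact subset of $\mathbb R^m$ containing a nonzero point. The discrete version appears in Sec. 5.3.

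**Noise Injection.** A *noise injection scheme* collects $n$ demonstrations. At each step it chooses $\eta_t$, the action $\pi^*(s_t)+\eta_t$ is executed, and the label $\pi^*(s_t)$ is then revealed. The choice may be random. It may depend on the current observation and on all earlier observations and labels.

This covers Dart, $\epsilon$-greedy noise, correlated noise and learned disturbance policies. It excludes cancelling the supervisor's current command, which is what an on-policy rollout does. The scheme may return any agent that acts on observations, including a randomized, history-dependent agent outside $\Pi$.

**Objective.** We want to minimize the per-step loss $J/T$ on the agent's own trajectory, where

$$J=\sum_{t=0}^{T-1}l(a_t,\pi^*(s_t)).$$

Noise that the agent adds to its own actions counts toward $J$.

## 3. Off-Policy and On-Policy Guarantees

### 3.1. Off-Policy IL

For a deterministic supervisor in $\Pi$, behavior cloning needs only $O(\log|\Pi|)$ demonstrations at any horizon (Foster et al., 2024). Misspecification restores a dependence on the horizon (Rohatgi et al., 2025). With continuous actions, errors can compound exponentially even in stable systems (Simchowitz et al., 2025).

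The closest result on noise injection is due to Zhang et al. (2025). They show that isotropic noise prevents exponential compounding when the supervisor is incrementally stable and the dynamics and policies are smooth. Their bound multiplies the training error by a factor polynomial in $T$. They allow deterministic agents and mean-square errors, so neither result contains the other.

Noise at execution time appears in Maran et al. (2023) and Block et al. (2023). Cao & Xie (2026) treat quantization errors under stable dynamics and smooth policies. Laskey et al. (2017b) and Wang & Kantor (2026) fit the noise covariance to the agent's error covariance. Sriraman et al. (2026) study corrupted labels, whereas our labels are clean. None of these works gives a lower bound over all noise injection schemes.

### 3.2. On-Policy IL

DAgger reduces imitation to online learning (Ross et al., 2011; see also Li & Zhang, 2024). Under our misspecification assumption, on-policy data removes the dependence on $\tau$ and $m$ from the loss (Corollary 5.3). Our lower bounds therefore measure the cost of keeping the supervisor's command in the loop.

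### 3.3. Borrowed Ideas

Lemma 8.1 is the change-of-measure inequality of Rényi differential privacy (Mironov, 2017). Kumar et al. (2022) prove an adaptive Gaussian analogue for policies. Paying only for a recent window is an idea used by Altschuler & Talwar (2022) and Hu & Wager (2023). The quantity $\Gamma$ and its dual formula come from private mean estimation (Nikolov & Tang, 2023).

The lower bounds adapt ideas from tracing attacks (Dwork et al., 2015), watermarking games (Moulin & O'Sullivan, 2003) and mutual information decoding (Csiszár & Körner, 1981). Algorithm 1 is a form of halving (Littlestone, 1988).

## 4. Covariate Shift under a Recovering Supervisor

### 4.1. Bounding the Shift

For $M\succ0$, write $\|x\|_M=(x^\top M^{-1}x)^{1/2}$. We say that a set of states $\mathcal B$ *guards* a policy $\hat\pi$ at radius $r$ if

$$s_t(\omega,\eta')\notin\mathcal B\ \Longrightarrow\ \|e_{\hat\pi}(s_t(\omega,\eta))\|_M\le r$$

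whenever $\eta,\eta'$ agree on steps $t-\tau,\dots,t-1$ and $\|\eta_j-\eta'_j\|_M\le r$ for all $j<t$.

If $\kappa=0$ and $\hat\pi\in\Pi$, we may take $\mathcal B=\{s:\|e_{\hat\pi}(s)\|_M>r\}$. Avoiding $\mathcal B$ for a whole demonstration is then a tolerant version of the perfect agreement of Laskey et al.

**Theorem 4.1** *Let $\nu\in(0,1/10]$, $\delta\in(0,1)$ and $0<3p<\nu\delta$. Set*

$$b=\left(\sqrt{\log\frac{2H}{3p}}-\sqrt{\log\frac{2H}{\nu\delta}}\right)^2,\qquad \sigma^2=\frac{(1+\nu)\tau r^2}{2b}. \tag{2}$$

*Suppose that $\mathcal B$ guards $\hat\pi$ at radius $r$, and that a demonstration with i.i.d. $N(0,\sigma^2M)$ noise visits $\mathcal B$ with probability at most $p$. Deploy $\hat\pi$ with the same noise added to its actions. Then, with probability at least $1-3\delta$,*

$$\frac JT\le \operatorname{tr}(M)\left(r+\sigma+\sigma\sqrt{\frac{2\log(1/\delta)}{T}}\right)^2. \tag{3}$$

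[Proof in Sec. 8.1]

The training and deployment trajectory laws may be almost disjoint here. The proof compares them one window at a time. It charges each demonstration only for its first visit to $\mathcal B$, which is why $p$ need not shrink with $T$.

### 4.2. The Effect on Learning from One Batch

Bound (3) calls for the ellipsoid of least trace that contains $\mathcal E$. Let $P$ maximize $\operatorname{tr}\big[(E_{g\sim P}\,gg^\top)^{1/2}\big]$ over distributions on $\mathcal E$. Define

$$C=E_{g\sim P}\,gg^\top,\qquad \Gamma=\operatorname{tr}C^{1/2}.$$

**Lemma 4.2** (cf. Nikolov & Tang, 2023) *The matrix $C$ is invertible on the span of $\mathcal E$. Every $e\in\mathcal E$ satisfies $e^\top C^{-1/2}e\le\Gamma$, with equality $P$-almost surely. Hence $ee^\top\preceq\Gamma C^{1/2}$ on $\mathcal E$, and no matrix with this property has trace below $\Gamma^2$.* [Proof in Sec. 8.2]

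**Theorem 4.3** *Let $\kappa\le\nu^2/\sqrt m$, and set*

$$M=\Gamma C^{1/2}+\frac{\nu\Gamma^2}{m}I,\qquad r=1+\nu,\qquad p=\frac{\log(|\Pi|/\delta)}{n}.$$

*Assume $3p<\nu\delta$. Collect $n$ demonstrations with noise $N(0,\sigma^2M)$, where $\sigma$ is given by (2). Choose any $\hat\pi\in\Pi$ with $\|e_{\hat\pi}\|_M\le1$ at every demonstrated state, and deploy it with the same noise. Then (3) holds with probability at least $1-4\delta$, and $\operatorname{tr}M=(1+\nu)\Gamma^2$.* [Proof in Sec. 8.3]

For constant $\nu$ and $\delta$, taking $n=O(\log|\Pi|)$ gives $J/T=O(\tau\Gamma^2\log 2H)$. Up to a constant, this is the number of demonstrations that behavior cloning uses in the realizable case.

## 5. The Optimal Noise

### 5.1. Continuous Actions

Our main result is that Theorem 4.3 cannot be improved, even in its leading constant.

**Theorem 5.1** *Let $n,H\to\infty$ with $\log H=o(\log^2n)$ and $\log(nH)=o(\tau)$. The dimension $m$ and the set $\mathcal E$ may vary arbitrarily. Fix $\nu\in(0,1/10]$ and $\delta\in(0,1)$, and put*

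$$D^*=\frac{\tau\,\Gamma^2}{2\big(\sqrt{\log(nH)}-\sqrt{\log H}\big)^2}.$$

*(a) If $\log|\Pi|\le n^{o(1)}$ and $\kappa\sqrt m\to0$, the method of Theorem 4.3 achieves $J/T\le((1+\nu)^4+o(1))D^*$ with probability at least $1-4\delta$.*

*(b) Every noise injection scheme has $J/T>(1-\nu)^2D^*$ with probability at least $1/2-o(1)$ on some instance with $|\Pi|=2$ and $\kappa=0$.*

[Proof in Sec. 8.4]

Since $\nu$ is arbitrary, the minimax loss at any fixed confidence above $1/2$ is $(1+o(1))D^*$, for every error set. In the worst case, nothing is gained from noise that is non-Gaussian, correlated in time, dependent on observations, or refitted to the agent.

### 5.2. Learning the Shape of the Noise

Iteration becomes useful when $\mathcal E$ is unknown. Suppose that we know only a number $G\ge\Gamma$.

Let $\mathcal M$ be the set of symmetric matrices with entries in $(\nu G^2/m^2)\mathbb Z$, least eigenvalue at least $\nu G^2/m$, and trace at most $(1+3\nu)G^2$. Then $|\mathcal M|\le(3m^2/\nu)^{m^2}$. A *hypothesis* is a pair $(\pi,M)\in\Pi\times\mathcal M$. It *fails* at $s$ if $\|e_\pi(s)\|_M>1$. Set

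$$N=1+\lceil\nu^{-1}\log(|\Pi||\mathcal M|)\rceil,\qquad p=\frac{\log(N/\delta)}{\lfloor n/N\rfloor},\qquad r=1+5\nu,$$

and take $\sigma$ from (2).

**Algorithm 1** (Iterative noise shaping)

1. Set $\mathcal V=\Pi\times\mathcal M$.
2. Let $\bar M$ be the average of $M$ over $\mathcal V$. Collect $\lfloor n/N\rfloor$ demonstrations with noise $N(0,\sigma^2\bar M)$.
3. If more than $\nu|\mathcal V|$ hypotheses fail at some demonstrated state, delete them and return to step 2.
4. Otherwise, return the following agent. Given $o$, find a point $a'$ and a set $\mathcal V'\subseteq\mathcal V$ of size at least $(1-\nu)|\mathcal V|$ with $\|\pi(o)-a'\|_M\le1+\nu$ for all $(\pi,M)\in\mathcal V'$. Play the average of $\pi(o)$ over $\mathcal V'$, or $0$ if there is no such set. Add $N(0,\sigma^2\bar M)$ noise.

**Theorem 5.2** *Let $\kappa\le\nu^2/\sqrt m$ and $3p<\nu\delta$. Algorithm 1 stops within $N$ iterations. With probability at least $1-4\delta$, its agent satisfies (3) with $M=\bar M$, and $\operatorname{tr}\bar M\le(1+3\nu)G^2$.* [Proof in Sec. 8.3]

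The number of iterations does not depend on $T$ or $n$. In the setting of Theorem 5.1(a), with $G=\Gamma$ and $m\le n^{o(1)}$, the loss is $(1+O(\nu))D^*$.

The same loop gives an on-policy baseline. Let $\Delta=\max_{e\in\mathcal E}|e|$.

**Corollary 5.3** *Run Algorithm 1 with $\mathcal M=\{\Delta^2I\}$ and $\sigma=0$, using labeled rollouts of the current agent in place of demonstrations. Then $J/T\le(1+5\nu)^2\Delta^2$ with probability at least $1-\delta-p$.* [Proof in Sec. 8.3]

### 5.3. Discrete Actions

We now turn to the action space of Laskey et al. (2017a). Let $q_\epsilon$ put mass $1-\epsilon$ on $0\in\mathbb Z_K$ and spread the rest uniformly. Adding $q_\epsilon$ noise to a policy makes it $\epsilon$-greedy. The entropy of $q_\epsilon$ is

$$h_K(\epsilon)=\epsilon\log\frac{K-1}{\epsilon}+(1-\epsilon)\log\frac1{1-\epsilon}.$$

Divide time into segments of $w$ steps. Our misspecification assumption is that some $\bar\pi\in\Pi$ *meets the budget* on every trajectory: it errs at most $\rho w$ times in each segment.

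A policy with error rate $\rho$, run $z$-greedily, deviates from the supervisor at rate

$$D=z+\rho\Big(1-\frac{zK}{K-1}\Big).$$

For $\rho\le D<1-1/K$, solve this equation for $z$ and define $\Phi_\rho(D)=h_K(D)-h_K(z)$.

**Theorem 5.4** *Fix $K\ge2$, $0<\rho\le D<1-1/K$ and $0<\gamma<\Phi_\rho(D)$. Let $\tau,H,w\to\infty$, where $w$ divides $\tau$ and each of $w$, $\log T$ and $\log\log|\Pi|$ is $o(\tau)$.*

*(a) Let $n\ge e^{(\Phi_\rho(D)+\gamma)\tau}$. Collect one batch of $\epsilon$-greedy demonstrations with $\epsilon=D$. Choose any policy in $\Pi$ that meets the budget on all of them, and deploy it $z$-greedily. Then $E[J/T]\le D+o(1)$.*

*(b) Let $n\le e^{(\Phi_\rho(D)-\gamma)\tau}$. There is a constant $D'>D$ such that every noise injection scheme has $E[J/T]\ge D'-o(1)$ on some instance.*

[Proof in Sec. 8.5]

Thus the $\epsilon$-greedy family and the rule $\epsilon=E[J]/T$ attain the optimal exponent. At $D=\rho$ the agent is deterministic, and $e^{-\tau\Phi_\rho(\rho)}$ is the square of the optimized objective in Eq. 4 of Laskey et al. (2017a), with $\tau$ in place of $T$. Their approximation identifies the right quantity once it is applied to a single recovery time.

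## 6. Examples

**Isotropic errors.** If $\mathcal E$ is the ball of radius $\Delta$, then $\Gamma^2=m\Delta^2$. For $H=n^{o(1)}$, Theorem 5.1 gives

$$D^*\sim\Delta^2\,\frac{m\tau}{2\log n}.$$

On-policy data achieves about $\Delta^2$. This confirms and quantifies the concern of Laskey et al. about large action spaces.

**Low-rank errors.** If the ball lies in an unknown $k$-dimensional subspace, then $\Gamma^2=k\Delta^2$. Algorithm 1 replaces $m$ by $k$ in the factor above without being told the subspace.

**Unequal actuators.** If $\mathcal E=\prod_i[-\Delta_i,\Delta_i]$, then $C=\operatorname{diag}(\Delta_i^2)$. Each noise shape below is scaled so that its ellipsoid just contains $\mathcal E$.

| Noise covariance proportional to | Factor $\operatorname{tr}M$ in (3) |
|---|---|
| $I$ | $m\sum_i\Delta_i^2$ |
| $C$, as in Laskey et al. (2017b) | $m\sum_i\Delta_i^2$ |
| $C^{1/2}$ | $(\sum_i\Delta_i)^2$ |

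Matching the error covariance gives the same guarantee as isotropic noise. The square root improves on both by a factor of up to $m$.

## 7. Conclusion & Future Work

For a supervisor that recovers, noise injection removes all but a logarithmic dependence on the horizon in the continuous setting. A dependence on the recovery time remains, and we have determined it exactly, together with the noise that attains it. In the discrete setting, Dart's rule attains the optimal exponent.

The results have limits. The sharp constants are asymptotic, and the best policy must obey a uniform error bound. The algorithms search the policy class and need not be efficient. The hard instances have hidden state and are not smooth, so smooth systems may permit smaller losses. Exact laws for smooth systems and for heavy-tailed errors remain open.

## 8. Appendix

### 8.1. Proof of Theorem 4.1

**Lemma 8.1** *Let $\zeta_j$ be i.i.d. $N(0,\Sigma)$ and independent of $\omega$. Let $u_j$ be a function of $(\omega,\zeta_{<j})$, with $\sum_j\|u_j\|_\Sigma^2\le2b$. For every event $E$ and every $\alpha>1$,*

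$$\Pr[(\omega,\zeta+u)\in E]\le e^{(\alpha-1)b}\Pr[(\omega,\zeta)\in E]^{1-1/\alpha}.$$

*Proof.* Put $Z=\exp(-\sum_ju_j^\top\Sigma^{-1}\zeta_j-\frac12\sum_j\|u_j\|_\Sigma^2)$. After reweighting by $Z$, the conditional law of $\zeta_j$ is $N(-u_j,\Sigma)$. Hence, for $E'=\{(\omega,\zeta+u)\in E\}$, we have $\mathbb E[Z1_{E'}]=\Pr[(\omega,\zeta)\in E]$. Hölder's inequality gives

$$\Pr[E']\le \mathbb E[Z1_{E'}]^{1-1/\alpha}\,\mathbb E[Z^{1-\alpha}]^{1/\alpha}.$$

Finally, $Z^{1-\alpha}$ is a mean-one exponential martingale multiplied by $\exp(\frac{\alpha(\alpha-1)}2\sum_j\|u_j\|_\Sigma^2)$, and this factor is at most $e^{\alpha(\alpha-1)b}$. ∎

*Proof of the theorem.* Run a demonstration and the deployed agent with the same $\omega$ and the same noise $\zeta$. Their deviations are $\zeta_j$ and $\zeta_j+e_j$, where $e_j$ is the error of $\hat\pi$ on its own trajectory. Let $F$ be the first time at which $\|e_F\|_M>r$, with $F=\infty$ if there is none.

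Cut time into blocks of length $k=\lceil\nu\tau\rceil$, starting at $t_i=ik$. There are at most $B=2H/\nu$ blocks. For block $i$, define

$$u^i_j=e_j\,1\{t_i-\tau\le j\le t_i+k-2,\ j<F\}.$$

This is a function of $(\omega,\zeta_{<j})$. At most $\tau+k-1\le(1+\nu)\tau$ terms are nonzero, and each has $M$-norm at most $r$. So Lemma 8.1 applies with $\Sigma=\sigma^2M$.

Let $E_i$ be the set of pairs $(\omega,\eta)$ whose trajectory avoids $\mathcal B$ at all times up to $t_i-\tau$ and visits $\mathcal B$ during block $i$.

Suppose that the demonstration avoids $\mathcal B$ and that $F$ lies in block $i$. The sequences $\zeta+e$ and $\zeta+u^i$ agree on the $\tau$ steps before $F$. At earlier steps they differ by at most $r$ in $M$-norm. Since $\mathcal B$ guards $\hat\pi$, we have $s_F(\omega,\zeta+u^i)\in\mathcal B$. Up to time $t_i-\tau$, this trajectory coincides with the demonstration. Thus $(\omega,\zeta+u^i)\in E_i$, and

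$$\Pr[F<\infty]\le p+\sum_i\Pr[(\omega,\zeta+u^i)\in E_i].$$

A trajectory that first visits $\mathcal B$ at time $t$ can belong to $E_i$ only if $t-k<t_i<t+\tau$. This leaves at most $\tau/k+2\le3/\nu$ indices. Therefore

$$\sum_i\Pr[(\omega,\zeta)\in E_i]\le3p/\nu.$$

Put $\ell=\log(2H/(3p))$ and $\alpha=\sqrt{\ell/b}>1$. By Lemma 8.1 and concavity,

$$\sum_i\Pr[(\omega,\zeta+u^i)\in E_i]\le e^{(\alpha-1)b}B^{1/\alpha}(3p/\nu)^{1-1/\alpha}=Be^{-(\sqrt\ell-\sqrt b)^2}=\delta.$$

When $F=\infty$, every error satisfies $|e_j|^2\le r^2\operatorname{tr}M$. By Gaussian concentration, with probability at least $1-\delta$,

$$\Big(\sum_j|\zeta_j|^2\Big)^{1/2}\le\sigma\sqrt{\operatorname{tr}M}\,\big(\sqrt T+\sqrt{2\log(1/\delta)}\big).$$

The triangle inequality now gives (3), except with probability $p+2\delta\le3\delta$. ∎

### 8.2. Proof of Lemma 4.2

Work in the span of $\mathcal E$. The maximum of $\operatorname{tr}C^{1/2}$ is attained on the compact set $\operatorname{conv}\{ee^\top:e\in\mathcal E\}$, and this set contains some $C_0\succ0$.

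If $C$ were singular, moving to $(1-t)C+tC_0$ would gain order $\sqrt t$ on a zero eigenvalue and lose only $O(t)$ on the others. So $C$ is invertible.

First-order optimality in the direction $ee^\top-C$ gives $e^\top C^{-1/2}e\le\Gamma$. The left side has mean $\Gamma$ under $P$, so equality holds almost surely. The inequality is equivalent to $ee^\top\preceq\Gamma C^{1/2}$. Taking traces also gives $|e|\le\Gamma$.

If $M\succ0$ and $ee^\top\preceq M$ on $\mathcal E$, then $\operatorname{tr}(M^{-1}C)\le1$. By Cauchy–Schwarz, $\Gamma^2\le\operatorname{tr}(M)\operatorname{tr}(M^{-1}C)\le\operatorname{tr}M$. The singular case follows by adding $tI$ and letting $t\to0$. ∎

### 8.3. Proofs of Theorem 4.3, Theorem 5.2 and Corollary 5.3

We use one consequence of (1). Suppose that $r\le3/2$, $\operatorname{tr}M\le1.3G^2$ and $M'\succeq(\nu G^2/m)I$. Let $s=s_t(\omega,\eta)$ and $s'=s_t(\omega,\eta')$, with $\eta,\eta'$ as in the definition of guarding for $M$. Then every $\pi\in\Pi$ satisfies

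$$\|e_\pi(s)-e_\pi(s')\|_{M'}\le\kappa r\sqrt{1.3m/\nu}\le\nu. \tag{4}$$

**Theorem 4.3.** By Lemma 4.2, $\bar\pi$ passes the test, so $\hat\pi$ exists. Let $\mathcal B_\pi=\{s:\|e_\pi(s)\|_M>1\}$. If a demonstration visits $\mathcal B_\pi$ with probability above $p$, then $\pi$ passes with probability at most $e^{-np}=\delta/|\Pi|$. By (4) with $G=\Gamma$ and $M'=M$, the set $\mathcal B_\pi$ guards $\pi$ at radius $1+\nu$. Take a union bound and apply Theorem 4.1. ∎

**Theorem 5.2.** Round the entries of $\Gamma C^{1/2}+(2\nu G^2/m)I$ to the grid. The rounding error has operator norm at most $\nu G^2/(2m)$. The result $M^\circ$ therefore lies in $\mathcal M$ and dominates $\Gamma C^{1/2}$, so $(\bar\pi,M^\circ)$ never fails. Every iteration except the last removes more than a $\nu$ fraction of $\mathcal V$. Hence there are at most $N$ iterations.

In a given iteration, let $\mathcal B$ be the set of states at which more than $\nu|\mathcal V|$ hypotheses fail. This set is fixed before the batch is drawn. If its visit probability exceeds $p$, the batch misses it with probability at most $\delta/N$. So, with probability at least $1-\delta$, the final $\mathcal B$ has visit probability at most $p$.

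It remains to show that $\mathcal B$ guards the noiseless part of the agent, for $\bar M$, at radius $1+5\nu$. Recall that $\|x\|_M\le c$ exactly when $xx^\top\preceq c^2M$. Suppose that $\|x_h\|_{M_h}\le c$ for all hypotheses $h=(\pi_h,M_h)$ in a set $\mathcal U\subseteq\mathcal V$. Their mean $\bar x$ satisfies $\bar x\bar x^\top\preceq|\mathcal U|^{-1}\sum_h x_hx_h^\top$, and therefore

$$\|\bar x\|_{\bar M}\le c\sqrt{|\mathcal V|/|\mathcal U|}. \tag{5}$$

Let $c=1+\nu$, and take $s,s'$ as in (4) with $s'\notin\mathcal B$. By (4), there is a set $\mathcal V^*$ of at least $(1-\nu)|\mathcal V|$ hypotheses with $\|e_{\pi_h}(s)\|_{M_h}\le c$. So step 4 has a solution at $s$.

Let $(a',\mathcal V')$ be the chosen solution, and put $d=a'-\pi^*(s)$. On $\mathcal V'\cap\mathcal V^*$ we have $\|d\|_{M_h}\le2c$. Thus (5) gives $\|d\|_{\bar M}\le2c/\sqrt{1-2\nu}$.

Put $x_h=e_{\pi_h}(s)$ on $\mathcal V'\cap\mathcal V^*$, and $x_h=e_{\pi_h}(s)-d$ on $\mathcal V'\setminus\mathcal V^*$. Each has $\|x_h\|_{M_h}\le c$. The agent's error equals $\bar x+d\,|\mathcal V'\setminus\mathcal V^*|/|\mathcal V'|$. By (5), its $\bar M$-norm is at most

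$$c\left(\frac1{\sqrt{1-\nu}}+\frac{2\nu}{(1-\nu)\sqrt{1-2\nu}}\right)\le1+5\nu.$$

Theorem 4.1 completes the proof. ∎

**Corollary 5.3.** The stopping argument is unchanged, but it now bounds the probability that the agent's own rollout visits $\mathcal B$. The last computation, with $s'=s$, bounds the error outside $\mathcal B$ by $(1+5\nu)\Delta$. ∎

### 8.4. Proof of Theorem 5.1

Write $A=\log H$ and $b^*=(\sqrt{A+\log n}-\sqrt A)^2$. Then

$$\log n=2\sqrt{Ab^*}+b^*,\qquad b^*\to\infty,\qquad \sqrt A=o(\log n).$$

**Part (a).** Here $p=n^{-1+o(1)}$. The identity $\sqrt x-\sqrt y=(x-y)/(\sqrt x+\sqrt y)$ shows that $b$ in (2) is $(1+o(1))b^*$. Since $b^*\le\log n=o(\tau)$, we have $\sigma\to\infty$. Substituting in (3) gives the claim.

**Part (b).** Define

$$b=\frac{b^*}{1-\nu},\qquad D=(1-\nu)^2D^*,\qquad S=\frac{\tau^2\Gamma^2}{2b}=\frac{\tau D}{1-\nu},\qquad \mu=\sqrt{2/S},$$

$$h=A+(1+\nu/4)\log n,\qquad k_0=\lceil h/\sqrt b\rceil,\qquad \lambda_k=(k+\sqrt b)\mu\quad(0\le k\le k_0).$$

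Then $\mu\tau\Gamma=2\sqrt b$, $h=o(\tau)$, and

$$2\sqrt{Ab}+b\ge(1+\nu/2)\log n. \tag{6}$$

Let $\varphi(y)=y-\log\cosh y$. It satisfies $e^{\varphi(y)}+e^{\varphi(-y)}=2$, $\varphi'=1-\tanh$ and $\varphi''\ge-1$.

*The instance.* At each step the environment draws a uniform sign $x_t$ and an independent $g_t\sim P$. Put $v_t=C^{-1/2}g_t$. By Lemma 4.2, $\langle v_t,g_t\rangle=\Gamma$ and $\mathbb E\,v_tv_t^\top\preceq I$.

At each positive multiple $t$ of $\tau$, a flag is raised, $f_t=1$, if

$$\max_{0\le k\le k_0}\ \sum_{j=t-\tau}^{t-1}\varphi\big(\lambda_kx_j\langle v_j,\eta_j\rangle\big)\ge h. \tag{7}$$

In all other cases $f_t=0$. The number of tests in an episode lies between $H-1$ and $H$.

The state consists of $t$, $x_t$, $g_t$ and the last $\tau$ triples $(x_j,g_j,\eta_j)$. Hence (1) holds with $\kappa=0$. The observation is $(t,f_t)$. Fix $a^\circ\in\mathbb R^m$ with $|a^\circ|^2>TD$. For an unknown $\theta\in\{-1,1\}$, let

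$$\pi^*(s_t)=\theta f_ta^\circ-x_tg_t.$$

The class consists of the two policies $\pm f_ta^\circ$. The one with sign $\theta$ has error $x_tg_t\in\mathcal E$.

*Step 1: training rarely raises a flag.* A scheme chooses $\eta_j$ without seeing $x_j$. So, for each $k$, the exponential of the sum in (7) has mean one. By Markov's inequality, a flag is raised during training with probability at most

$$nH(k_0+1)e^{-h}=(k_0+1)n^{-\nu/4}=o(1),$$

because $k_0=O(\log^2n)$.

*Step 2: small actions can trigger the test.* We claim that, for large $n$ and every fixed $c\in\mathbb R^\tau$ with $|c|^2\le S$,

$$\Pr_x\Big[\max_k\sum_j\varphi\big(\lambda_k(\Gamma+x_jc_j)\big)\ge h\Big]\ge\frac{e^{2\sqrt A}}{4H}. \tag{8}$$

By symmetry, assume $c_j\ge0$. Let

$$\psi(y)=y\tanh y-\log\cosh y=\int_0^yu\operatorname{sech}^2u\,du,\qquad I(\lambda)=\sum_j\psi(\lambda c_j).$$

For $y\ge0$ we have $y^2\operatorname{sech}^2y\le\tanh^2y\le2\psi(y)$. The first inequality is $y\le\sinh y$, and the second follows by differentiation. Cauchy–Schwarz then gives $I'\le\sqrt{2SI}$. So $\sqrt I$ grows by at most $1$ when $\lambda$ grows by $\mu$.

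Choose the largest $k\le k_0$ with $\sqrt{I(k\mu)}\le\sqrt A-2$. Put $\lambda=k\mu$ and $I=I(\lambda)$. Then either

$$k=k_0\qquad\text{or}\qquad k\ge\sqrt I>\sqrt A-3. \tag{9}$$

Let $Q$ be the law of independent signs with probabilities $\frac12e^{\varphi(\lambda x_jc_j)}$. Put $W=\sum_jc_j(x_j-\tanh\lambda c_j)$. The log density of $Q$ with respect to uniform signs is

$$\sum_j\varphi(\lambda x_jc_j)=I+\lambda W.$$

Under $Q$, the variable $W$ has mean zero and variance $\sum_jc_j^2\operatorname{sech}^2(\lambda c_j)$. Thus $\operatorname{Var}W\le S$ and $\operatorname{Var}(\lambda W)\le2I$. By Chebyshev's inequality, the event

$$\mathcal G=\{|\lambda W|\le2\sqrt I,\ |W|\le2\sqrt S\}$$

has $Q$-probability at least $1/4$. Under uniform signs, its probability is therefore at least $\frac14e^{-I-2\sqrt I}\ge\frac14e^{-A+2\sqrt A}$.

We show that the test fires on $\mathcal G$. Write $\lambda_k(\Gamma+x_jc_j)=\lambda x_jc_j+d_j$, where $d_j=\lambda_k\Gamma+\sqrt b\,\mu x_jc_j$. Put

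$$X=\lambda_k\Gamma\tau=2\sqrt b\,(k+\sqrt b).$$

Each of $X$, $I$ and $b$ is $O(h)=o(\tau)$, uniformly in $c$. Also $\sum_j\tanh\lambda c_j\le\sqrt{2\tau I}$ and $|d|\le X/\sqrt\tau+\sqrt{2b}$. On $\mathcal G$, Taylor's theorem gives

$$\begin{aligned}\sum_j\varphi(\lambda x_jc_j+d_j)&\ge I+\lambda W+X\big(1-\sqrt{2I/\tau}\big)+\sqrt b\,\mu W-\tfrac12|d|^2\\&\ge I-2\sqrt I+(1-o(1))X-b-3\sqrt b.\end{aligned}$$

In the first case of (9), $X\ge2h+2b$, so the right side exceeds $h$.

In the second case, $I-2\sqrt I\ge A-8\sqrt A$ and $X\ge2\sqrt{Ab}+2b-6\sqrt b$. The right side is then at least $A+2\sqrt{Ab}+b-o(\log n)$, which exceeds $h$ by (6). This proves (8).

*Step 3: deployment.* Couple the two values of $\theta$ by using the same randomness. The two runs coincide until the first flag. Condition on training data with no flag and on the agent's internal randomness. The actions $a_t$ that the agent takes while it sees no flag now form a fixed sequence. Until the first flag, its deviations are $\eta_t=a_t+x_tg_t$.

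Suppose first that $\sum_t|a_t|^2>T(\sqrt D+\Gamma)^2$. Since $|g_t|\le\Gamma$, either a flag is raised or $J>TD$.

Otherwise, put $c_j=\langle v_j,a_j\rangle$. These numbers are independent of the signs. They satisfy $\mathbb E c_j^2\le|a_j|^2$ and $x_j\langle v_j,\eta_j\rangle=\Gamma+x_jc_j$. Since $\Gamma^2=o(D)$, Markov's inequality bounds the expected number of test blocks with $|c|^2>S$ by

$$T(\sqrt D+\Gamma)^2/S=(1-\nu+o(1))H.$$

So the expected number with $|c|^2\le S$ is at least $\nu H/2$. The tests computed from the fixed sequence $a_t$ are independent across blocks. By (8), the probability that none fires is at most $\exp(-\nu e^{2\sqrt A}/8)=o(1)$.

At the first flag, the agent takes the same action in both runs, while the supervisor's actions differ by $2a^\circ$. In at least one run, $J\ge|a^\circ|^2>TD$. The two probabilities of $J>TD$ therefore sum to at least $1-o(1)$. ∎

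### 8.5. Proof of Theorem 5.4

Write $\Phi=\Phi_\rho(D)$.

**Part (a).** Put $p=\log(\tau|\Pi|)/n\le e^{-(\Phi+\gamma-o(1))\tau}$. By a union bound, except with probability $1/\tau$, the chosen policy breaks the budget on a fresh demonstration with probability at most $p$. Fix such a policy.

Fix a segment, and let $U$ consist of its steps and the $\tau$ steps before it, truncated at time $0$. By (1), whether the budget is broken in this segment depends only on $(\omega,\eta_U)$.

Let $P_1$ be the deployment law up to the end of $U$. Let $P_0$ be the same law, except that the deviations in $U$ are i.i.d. $q_D$. Under $P_0$, the pair $(\omega,\eta_U)$ is distributed as in a demonstration. So the budget is broken in the segment with $P_0$-probability at most $p$. With $e_j$ the policy's error at step $j$,

$$\log\frac{dP_1}{dP_0}=\sum_{j\in U}\log\frac{q_z(\eta_j-e_j)}{q_D(\eta_j)}.$$

Under $P_1$ the terms are bounded. The conditional mean of term $j$ is

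$$-h_K(z)+\log\frac1{1-D}+\Big[z+1\{e_j\ne0\}\Big(1-\frac{zK}{K-1}\Big)\Big]\log\frac{(K-1)(1-D)}D.$$

This is affine and increasing in $1\{e_j\ne0\}$. It equals $\Phi$ when the indicator is replaced by $\rho$. If no earlier segment breaks the budget, the conditional means therefore sum to at most $\tau\Phi+O(w)$.

By Azuma's inequality, the log ratio exceeds the sum of its conditional means by $\gamma\tau/2$ with probability $e^{-\Omega(\tau)}$. Hence this segment is the first to break the budget with $P_1$-probability at most

$$p\,e^{(\Phi+\gamma/2+o(1))\tau}+e^{-\Omega(\tau)}=e^{-\Omega(\tau)}.$$

There are $e^{o(\tau)}$ segments. So the policy's expected error rate is at most $\rho+o(1)$, and $E[J/T]\le D+o(1)$.

**Part (b).** By continuity, choose $0<\rho'<\rho$ and $D<D'<1-1/K$ with $\Phi_{\rho'}(D')>\Phi-\gamma/4$.

*The instance.* The environment draws i.i.d. symbols $y_t\sim q_{\rho'}$. Let $\tilde y_t=y_t$ if the current segment contains at most $\rho w$ nonzero symbols up to and including time $t$. Otherwise let $\tilde y_t=0$.

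For $t\ge\tau$, set $f_t=1$ if the pairs $(y_j,\eta_j)$ with $t-\tau\le j<t$ have empirical mutual information at least $\Phi-\gamma/2$. In all other cases $f_t=0$. The state holds $t$, the symbols drawn so far and the last $\tau$ deviations, so (1) holds. The observation is $(t,f_t)$.

For $\theta$ uniform on $\mathbb Z_K^T$, the supervisor plays $\theta_tf_t-\tilde y_t$. The class consists of the $K^T$ policies $\theta'_tf_t$, so $\log\log|\Pi|=o(\tau)$. The policy with $\theta'=\theta$ always meets the budget.

*Step 1: training rarely raises a flag.* Since $\eta_j$ is chosen without seeing $y_j$, the product $\prod_jR(y_j|\eta_j)/q_{\rho'}(y_j)$ over a window has mean one for every fixed conditional distribution $R$.

If the flag is raised, this product is at least $e^{(\Phi-\gamma/2)\tau}$ when $R$ is the empirical conditional distribution. There are at most $(\tau+1)^{K^2}$ possibilities for that distribution. So training raises a flag with probability at most

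$$nT(\tau+1)^{K^2}e^{-(\Phi-\gamma/2)\tau}=o(1).$$

Condition on there being no flag in training. The agent is then independent of $\theta$.

*Step 2: every accurate window raises a flag.* At deployment, $\eta_t=\zeta_t+\tilde y_t$, where $\zeta_t=a_t-\theta_tf_t$ is determined before $y_t$ is drawn. Fix a small constant $\beta>0$. With probability $1-Te^{-\Omega(\tau)}$, every window of $\tau$ steps has two properties.

- The empirical law of $(y,\zeta)$ is within $\beta$ of $q_{\rho'}\times Z$ in total variation, where $Z$ is the empirical law of $\zeta$. This follows from Azuma's inequality.
- We have $\tilde y=y$ on all but $\beta\tau$ steps. Indeed, segments overflow independently, each with probability $e^{-\Omega(w)}$, and a window meets at most $\tau/w+1$ of them. Take a union bound over the $e^{o(\tau)}$ subsets of these segments.

Under $q_{\rho'}\times Z$, the mutual information between $y$ and $y+\zeta$ is the entropy of $q_{\rho'}*Z$ minus the entropy of $Z$. It is convex in $Z$, because mutual information is convex in the channel. It is unchanged by permuting the nonzero symbols, because $q_{\rho'}*Z$ is a mixture of $Z$ and the uniform law.

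For a given deviation rate $x$, which fixes $Z(0)$, the mutual information is therefore smallest when $Z$ is uniform on the nonzero symbols. Its value there is $\Phi_{\rho'}(x)$. This function is convex, nonnegative and zero at $1-1/K$, so it is nonincreasing up to that point.

For small enough $\beta$, continuity now shows that every window with at most $D'\tau$ nonzero deviations raises the flag at the next step.

*Step 3: counting the loss.* At a flagged step, $\theta_t$ is uniform and has not yet affected the trajectory. So $\eta_t\ne0$ with conditional probability $1-1/K>D'$. By a Chernoff bound and a union bound over intervals, with probability $1-o(1)$, every interval of $\ell$ flagged steps contains at least $D'\ell-O(\log T)$ nonzero deviations.

Start at $t=T-1$ and move backward while $t\ge\tau$. If $f_t=1$, mark step $t$ and move to $t-1$. If $f_t=0$, the preceding window has more than $D'\tau$ nonzero deviations, by Step 2. In that case, mark the window and move to $t-\tau-1$.

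All but $\tau+T/\tau$ steps are marked. The individually marked steps form at most $T/\tau+1$ intervals. Hence, with probability $1-o(1)$,

$$J\ge D'(T-\tau-T/\tau)-(T/\tau+1)\,O(\log T)=(D'-o(1))T.$$

This bounds the expected loss on average over $\theta$, and therefore for some $\theta$. ∎
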